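# On the Projection Onto Sparse Symmetric Sets Beyond the Real Line: Candidate Supports, Lower Bounds and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projection of a vector with $n$ distinct entries in $\mathbb R^d$ onto the $s$-sparse points of a closed convex set that is invariant under permutations of the entries. For $d=1$, Beck and Hallak reduced this problem to $s+1$ convex subproblems. We show that this number cannot be lowered in general, and that for complex entries the exact worst-case number is $\binom ns$ when $n\ge 2s+2$. Even the complex unit-sum set yields an NP-hard problem. For $s\le n/2$ we determine the number of subproblems needed for every individual input, up to a factor of 6: it is the number of $s$-element sets that can be removed from the entries by repeatedly deleting a vertex of the convex hull. For Gaussian entries, fixed $d\ge2$ and $(\log (n/s))^{(d-1)/2}\le s\le n/2$, this number is $\exp\Theta\big((s\log(n/s))^{(d-1)/(d+1)}\big)$ with high probability. Finally, for entries in the unit ball and sets containing the origin, an error of $\varepsilon s$ in the squared distance costs, in the worst case, $\Theta(1/\varepsilon)$ subproblems when $d=1$ and $\exp\Theta(\varepsilon^{-(d-1)/2})$ for each fixed $d\ge2$.

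## 1 Introduction

### 1.1 Problem Formulation

Projected gradient methods for sparsity constrained problems, and the stationarity conditions behind them, depend on the ability to project onto the feasible set. In many models the entries whose number is limited are complex numbers or short vectors. We therefore work in $\mathbb V=(\mathbb R^d)^n$, and for a given $\mathbf x=(x_1,\dots,x_n)\in\mathbb V$ we study the problem

$$
(P)\qquad \min\{\|\mathbf x-\mathbf y\|^2:\ \mathbf y\in C_s\cap B\},
$$

where $1\le s<n$ and $C_s$ is the set of vectors with at most $s$ nonzero entries. The case $d=2$ is that of $\mathbb C^n$. An optimal solution is called a *sparse projection*. Two assumptions hold throughout.

**[A]** $B\subseteq\mathbb V$ is closed, convex and *symmetric*, that is, invariant under permutations of the $n$ entries.

**[B]** The entries $x_1,\dots,x_n$ are distinct.

We ask how many convex problems over $B$ must be solved in order to solve $(P)$. Table 1 summarizes the answers.

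| setting | $d=1$ | fixed $d\ge 2$ |
|---|---|---|
| worst input, $n\ge 2s+2$ | exactly $s+1$ | exactly $\binom ns$ |
| Gaussian input, $(\log\frac ns)^{\frac{d-1}2}\le s\le \frac n2$, with high probability | $\Theta(s)$ | $\exp\Theta\big((s\log\frac ns)^{\frac{d-1}{d+1}}\big)$ |
| error $\varepsilon s$, worst input with entries in the unit ball, $\mathbf 0\in B$ | $\Theta(1/\varepsilon)$ | $\exp\Theta\big(\varepsilon^{-\frac{d-1}2}\big)$ |

Table 1: The number of convex subproblems needed for $(P)$.

### 1.2 Literature Review

For real entries, Kyrillidis et al. [11] solved $(P)$ for the simplex and the unit-sum set. Beck and Hallak [3] treated all sets satisfying [A], whose symmetry they call type-1. They proved that it suffices to try the $s+1$ supports formed by the $k$ largest and the $s-k$ smallest entries, $k=0,\dots,s$. Eberhard and Roshchina [7] placed the underlying order preservation property in the framework of finite reflection groups. Sorting under signed-permutation symmetry is also the basis of the recent estimators of Neykov [12].

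These results do not cover $d\ge2$. The entries cannot be sorted, and an exchange of two entries is no longer a reflection. Vector-valued entries are treated in [4], but with constraints that separate over the entries.

We show that the right replacement for sorting is convex hull peeling, a basic example in the theory of convex geometries [8]. The point sets left after peeling are known as *islands*. Balko, Scheucher and Valtr [1] proved that $n$ uniform points in a convex body have $\exp\Theta(n^{(d-1)/(d+1)})$ islands in expectation, when all sizes are counted together. We need a count for a prescribed number $s$ of omitted points, possibly much smaller than $n$, and for an unbounded distribution.

Several tools are borrowed. The exchange inequality (3.1) is the monotonicity lemma of [3], with the same proof. Lemma 2.1 is a symmetric version of the hiding set argument [9]. The tiles of Section 4 play the role of the cap coverings of Bárány and Larman [2], and the use of disjoint caps for lower bounds, as well as the map $(z,u)\mapsto z+u$ of Section 5, goes back to Dudley [6]. Lemma 5.1 is a version of the standard multiscale covering argument for Wasserstein spaces; see, e.g., [10].

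### 1.3 Paper Layout

Section 2 defines the oracle model and collects two tools. Section 3 identifies the candidate supports, proves that enumerating them is optimal, and treats three examples. Section 4 counts the candidates for Gaussian inputs. Section 5 gives matching bounds for approximate projection.

### 1.4 Notation

The Euclidean norms on $\mathbb R^d$ and $\mathbb V$ are $|\cdot|$ and $\|\cdot\|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. For a permutation $\sigma$ we write $(\mathbf y^\sigma)_i=y_{\sigma(i)}$. These vectors form the *orbit* of $\mathbf y$. As in [3], a *super support* of $\mathbf y$ is a set of $s$ indices containing its support. We let $\mathbf y_T$ be $\mathbf y$ with the entries outside $T$ replaced by zero, and we set

$$
B_T=\{\mathbf y\in B:\mathbf y=\mathbf y_T\},\qquad K_T=\operatorname{conv}\{x_j:j\notin T\}.
$$

For a closed convex set $K$, the projection onto $K$ is $P_K$ and the support function is $h_K$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. Logarithms are natural.

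## 2 Mathematical Preliminaries

### 2.1 Convex Subproblems as Oracle Calls

An algorithm knows $\mathbf x$ and $s$, and has access to $B$ only through *calls*. In a call it submits a closed convex function $g:\mathbb V\to\mathbb R\cup\{+\infty\}$. It receives a minimizer of $g$ over $B$ with finite value, or a report that none exists. A single call can thus project any point onto $B$ or onto any $B_T$, optimize a linear function, or solve a separation problem. All other computation is free.

The algorithm must return a sparse projection or report that $C_s\cap B=\emptyset$, whichever minimizers the oracle supplies. We denote by $Q_s(\mathbf x)$ the least number of calls with which a deterministic algorithm can do so for all $B$ satisfying [A].

### 2.2 Hiding an Orbit

Let $O_1,\dots,O_N$ be distinct orbits, where $N\ge2$. Define the symmetric polytopes

$$
D_0=\operatorname{conv}\Big\{\frac{\mathbf u+\mathbf v}2:\mathbf u\in O_k,\ \mathbf v\in O_l,\ k\ne l\Big\},\qquad D_k=\operatorname{conv}(D_0\cup O_k).
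\tag{2.1}
$$

We also allow the variant in which $\mathbf 0$ is added to the points generating $D_0$.

**Lemma 2.1 (hiding lemma).** *Consider a task whose acceptable outputs are points of $B$ or a report of infeasibility. Suppose that for $B=D_k$, $k=1,\dots,N$, every acceptable output is a point of $D_k\setminus D_0$. Then a deterministic algorithm that is correct on $D_0,\dots,D_N$ needs $N$ calls. A randomized algorithm making at most $q$ calls succeeds with probability at most $(q+1)/N$ on some $D_k$.*

*Proof.* We first show that if $\mathbf a\in D_k$, $\mathbf b\in D_l$ and $k\ne l$, then the segment $[\mathbf a,\mathbf b]$ meets $D_0$. Write

$$
\mathbf a=(1-p)\mathbf a_0+p\mathbf a_1,\qquad \mathbf b=(1-r)\mathbf b_0+r\mathbf b_1,
$$

with $p,r\in[0,1]$, $\mathbf a_0,\mathbf b_0\in D_0$, $\mathbf a_1\in\operatorname{conv}O_k$ and $\mathbf b_1\in\operatorname{conv}O_l$. We may assume that $p,r>0$. Since $(\mathbf a_1+\mathbf b_1)/2\in D_0$,

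$$
\frac{r\mathbf a+p\mathbf b}{p+r}=\frac{r(1-p)\mathbf a_0+p(1-r)\mathbf b_0+2pr\,\frac{\mathbf a_1+\mathbf b_1}2}{p+r}\in D_0 .
$$

In particular $D_k\cap D_l=D_0$, so no output is acceptable for two of the sets $D_0,\dots,D_N$.

It also follows that for each closed convex $g$, at most one index $k$ satisfies $\min_{D_k}g<\min_{D_0}g$. For all other $k$, the answer given for $D_0$ is valid for $D_k$, and we let the oracle of $D_k$ give that answer.

Fix the random choices and run the algorithm on $D_0$. If it makes at most $q$ calls, then at least $N-q$ of the sets $D_1,\dots,D_N$ produce the same run and the same output. A correct deterministic algorithm therefore has $q\ge N$. In general the algorithm succeeds on at most $q+1$ of these $N$ sets, and averaging over the random choices proves the last claim. □

### 2.3 The Entropy of Convex Sets

We use the following theorem of Bronshtein [5], together with its standard bracketing form; see [13, Section 2.7].

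**Theorem 2.1.** *Let $d\ge2$ and $0<\delta\le1$.*

*(a) There is a family of at most $\exp(C\delta^{-(d-1)/2})$ compact convex subsets of $2\mathbb B$ such that every nonempty compact convex $K_0\subseteq\mathbb B$ satisfies $K_0\subseteq K\subseteq K_0+\delta\mathbb B$ for some member $K$.*

*(b) There is a family of at most $\exp(C\delta^{-(d-1)/2})$ pairs $(F^-,F^+)$ of Borel subsets of $[-3,3]^d$, with $\operatorname{vol}(F^+\setminus F^-)\le\delta$, such that every compact convex $K\subseteq[-3,3]^d$ satisfies $F^-\subseteq K\subseteq F^+$ for some pair.*

A pair in (b) is called a *bracket*, and $F^+\setminus F^-$ is its *gap*.

## 3 Exact Sparse Projection

### 3.1 Peelable Sets

**Definition 3.1 (peelable sets).** *A proper subset $T$ of the indices is **peelable** if $x_i\notin K_T$ for all $i\in T$. The family of peelable sets of size $s$ is denoted by $\mathcal T_s(\mathbf x)$, and its cardinality by $N_s(\mathbf x)$.*

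Equivalently, the entries indexed by $T$ can be removed one at a time, each being a vertex of the convex hull of the entries still present. Indeed, an entry removed in this way is not in $K_T$. Conversely, as long as an entry outside $K_T$ is present, the current hull has a vertex outside $K_T$, and this vertex is indexed by $T$.

**Theorem 3.1 (peeling theorem).** *If $C_s\cap B\neq\emptyset$, then some sparse projection has a peelable super support.*

*Proof.* Exchanging the entries $i$ and $j$ of $\mathbf y$ changes $\|\mathbf x-\mathbf y\|^2$ by $2\langle x_i-x_j,y_i-y_j\rangle$. Hence every sparse projection satisfies

$$
\langle x_i-x_j,\ y_i-y_j\rangle\ge0, \tag{3.1}
$$

and in the case of equality the exchanged vector is also a sparse projection.

Among all pairs consisting of a sparse projection $\mathbf y$ and a super support $T$ of $\mathbf y$, choose one that maximizes $\sum_{i\in T}|x_i|^2$. Suppose that for some $i\in T$ we have a convex combination $x_i=\sum_{j\in J}\lambda_jx_j$ with positive weights and $J\cap T=\emptyset$. The numbers $\langle x_i-x_j,y_i\rangle$, $j\in J$, are nonnegative by (3.1), and their weighted sum is zero. Thus they all vanish, and each set $(T\setminus\{i\})\cup\{j\}$ is a super support of a sparse projection. By [B] and the strict convexity of $|\cdot|^2$, some $j\in J$ has $|x_j|>|x_i|$. This contradicts the choice of $T$. □

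The theorem justifies the following method.

---

**Algorithm 1: Projection by peeling**

**Input:** $\mathbf x\in\mathbb V$. **Output:** a sparse projection, if one exists.

1. Set $\mathcal T_0=\{\emptyset\}$.
2. For $t=0,\dots,s-1$, set $\mathcal T_{t+1}=\{T\cup\{i\}:\ T\in\mathcal T_t,\ x_i\text{ is a vertex of }K_T\}$.
3. Compute $P_{B_T}(\mathbf x)$ for each $T\in\mathcal T_s$ and return the point nearest to $\mathbf x$. If all these sets $B_T$ are empty, report infeasibility.

---

### 3.2 Optimality for Every Input

Algorithm 1 fixes its calls in advance and uses only projections. The next result shows that, for $s\le n/2$, adaptivity and general convex objectives gain at most a constant factor on any input.

**Theorem 3.2 (instance optimality).** *For every $\mathbf x$ satisfying [B],*

$$
\frac{n-s}{3n}\,N_s(\mathbf x)\le Q_s(\mathbf x)\le N_s(\mathbf x).
$$

*If $0\in K_T$ for all $T\in\mathcal T_s(\mathbf x)$, then $Q_s(\mathbf x)=N_s(\mathbf x)$. In both cases, a randomized algorithm with success probability $2/3$ needs at least two thirds of the stated lower bound, minus one.*

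*Proof.* The upper bound is given by Algorithm 1. For $T\in\mathcal T_s(\mathbf x)$, define $\mathbf v=\mathbf v(T)$ by

$$
v_i=x_i-p_i,\qquad p_i=P_{K_T}(x_i).
$$

The support of $\mathbf v$ is exactly $T$, and $\langle v_i,z-p_i\rangle\le0$ for all $z\in K_T$. Consequently,

$$
\langle v_i,x_i-z\rangle\ge|v_i|^2\qquad\text{for all }z\in K_T. \tag{3.2}
$$

Moreover $\langle p_i,v_{\sigma(i)}\rangle\le\langle p_{\sigma(i)},v_{\sigma(i)}\rangle$ for every permutation $\sigma$. Summing over $i$ gives

$$
\langle\mathbf x,\mathbf v-\mathbf v^\sigma\rangle\ge\langle\mathbf v,\mathbf v-\mathbf v^\sigma\rangle=\tfrac12\|\mathbf v-\mathbf v^\sigma\|^2 .
$$

Thus $\mathbf v(T)$ is the unique maximizer of $\langle\mathbf x,\cdot\rangle$ on its orbit. In particular, different sets $T$ give different orbits, even after positive rescaling.

We next choose a family $\mathcal F\subseteq\mathcal T_s(\mathbf x)$ such that the sets $K_T$, $T\in\mathcal F$, have a common point $z$, and the numbers $\langle\mathbf x,\mathbf v(T)\rangle$ are all positive, all negative or all zero. Some index $j$ lies outside at least a fraction $(n-s)/n$ of the sets in $\mathcal T_s(\mathbf x)$. Taking $z=x_j$ and the largest sign class, we obtain $|\mathcal F|\ge\frac{n-s}{3n}N_s(\mathbf x)$. If all the sets $K_T$ contain $0$, then (3.2) allows us to take $z=0$ and $\mathcal F=\mathcal T_s(\mathbf x)$. One call is always necessary, so we may assume that $|\mathcal F|\ge2$.

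Take positive multiples $\mathbf w(T)$ of $\mathbf v(T)$ for which $\langle\mathbf x,\mathbf w(T)\rangle$ has a common value $\beta$. Form $D_0$ and $D_T$, $T\in\mathcal F$, from their orbits as in (2.1). Every $\mathbf y\in D_0$ satisfies $\langle\mathbf x,\mathbf y\rangle\le\beta$. If equality holds, then $\mathbf y$ is a convex combination of the vectors $\mathbf w(T)$ in which at least two sets $T\ne T'$ have positive weight. By (3.2), $\langle y_i,x_i-z\rangle>0$ for all $i\in T\cup T'$, and so $\mathbf y\notin C_s$. By compactness, there is an $\eta>0$ such that

$$
\langle\mathbf x,\mathbf y\rangle\le\beta-\eta\qquad\text{for all }\mathbf y\in D_0\cap C_s .
$$

Choose $t>0$ with $t\max_T\|\mathbf w(T)\|^2<2\eta$. Then for all $\mathbf y\in D_0\cap C_s$,

$$
\|\mathbf x-t\mathbf w(T)\|^2-\|\mathbf x-t\mathbf y\|^2\le t^2\|\mathbf w(T)\|^2-2t\eta<0 .
$$

Hence for $B=tD_T$ a sparse projection exists, and none lies in $tD_0$. Lemma 2.1, applied to the orbits of the vectors $t\mathbf w(T)$, completes the proof. □

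**Remark 3.1.** For $f(\mathbf y)=\frac12\|\mathbf y-\mathbf x\|^2$ we have $\mathbf y-\nabla f(\mathbf y)=\mathbf x$. The $L$-stationary points of [3], with $L$ equal to the Lipschitz constant $1$ of $\nabla f$, are therefore exactly the sparse projections. The lower bounds apply to finding such a point as well.

### 3.3 Examples

**Example 3.1 (real entries).** For $d=1$, the peelable sets are the $s+1$ supports of [3]. If $\mathbf x$ has more than $s$ positive and more than $s$ negative entries, then every $K_T$ contains $0$. Hence $Q_s(\mathbf x)=s+1$, and not one of the projections in [3, Algorithm 1] can be saved.

**Example 3.2 (roots of unity).** Let $d\ge2$ and $n\ge2s+2$, and let the entries be the $n$-th roots of unity in a plane of $\mathbb R^d$. Every set of $s$ indices is peelable. An open half-plane with the origin on its boundary contains at most $\lceil n/2\rceil<n-s$ entries, so every $K_T$ contains $0$. Hence $Q_s(\mathbf x)=\binom ns$, and exhaustive search is exactly optimal.

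The real unit-sum set admits a sparse projection in $O(n+s\log s)$ operations [3]. Its complex counterpart shows that the difficulty is not confined to the oracle model.

**Theorem 3.3.** *For $B=\{\mathbf y\in\mathbb C^n:\sum_jy_j=1\}$ and inputs with rational real and imaginary parts, $(P)$ is NP-hard.*

*Proof.* It is NP-hard to decide whether $s$ out of $n$ distinct integers $a_1,\dots,a_n$ sum to zero. Indeed, the usual encoding of Exact Cover by 3-Sets as Subset Sum gives distinct integers $b_j$, a target $b$ and a known solution size $s$, and we may take $a_j=sb_j-b$.

Let $A=\max_j|a_j|$ and $\tau=1/(4sA^2)$, and set

$$
x_j=\frac1s\cdot\frac{1+\mathrm i\tau a_j}{1-\mathrm i\tau a_j}.
$$

These entries are distinct and have modulus $1/s$. For $|T|=s$ it follows that

$$
\operatorname{dist}(\mathbf x,B_T)^2=\frac{n-s}{s^2}+\frac1s\Big|1-\sum_{j\in T}x_j\Big|^2 .
$$

Since $|sx_j-1-2\mathrm i\tau a_j|\le2\tau^2A^2$, the number $s|1-\sum_{j\in T}x_j|$ differs from $2\tau|\sum_{j\in T}a_j|$ by at most $\tau/2$. It is at most $\tau/2$ for a zero-sum set and at least $3\tau/2$ otherwise. Thus, if a zero-sum set exists, every super support of a sparse projection is one. □

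## 4 Gaussian Inputs

Entries in convex position are atypical. In this section $d\ge2$, and the entries are independent with the standard Gaussian law $\gamma$ on $\mathbb R^d$. We write

$$
\alpha=\frac{d-1}{d+1},\qquad \ell=\log\frac ns,\qquad \Lambda=(s\ell)^\alpha .
$$

### 4.1 A Covering by Flat Tiles

**Lemma 4.1 (tile lemma).** *There are disjoint finite sets $Z_0,Z_1,\dots$ and invertible affine maps $A_z$ of $\mathbb R^d$, $z\in\bigcup_kZ_k$, with the following properties.*

*(a) $|Z_k|\le C(k+1)^{(d-1)/2}$, and the tiles $\Pi_z=A_z([-3,3]^d)$ cover $\mathbb R^d$.*

*(b) Every point lies in at most $C$ of the sets $A_z([-4,4]^d)$.*

*(c) For $z\in Z_k$ and Borel $F\subseteq[-4,4]^d$,*

$$
c\,p_k\operatorname{vol}(F)\le\gamma(A_z(F))\le C\,p_k\operatorname{vol}(F),\qquad\text{where } p_k=\frac{e^{-k/2}}{\sqrt{k+1}}.
$$

*Proof.* Let $Z_k$ be a maximal 1-separated subset of the sphere of radius $\sqrt{k+1}$. Its size is bounded as in (a). For $z\in Z_k$, take an orthonormal basis $e_1,\dots,e_{d-1}$ of $z^\perp$ and set

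$$
A_z(t)=z+\sum_{i<d}t_ie_i+\frac{t_d}{k+1}\,z .
$$

If $k\le|w|^2<k+1$, then $|w-z|\le2$ for some $z\in Z_k$. Writing $w=A_z(t)$, we have $|t_i|\le2$ for $i<d$, and $2t_d=|w|^2-|z|^2-|w-z|^2\in[-5,0]$. This proves (a).

For $t\in[-4,4]^d$, direct expansion gives

$$
\big||A_z(t)|^2-(k+1)\big|\le16d+8,\qquad |A_z(t)-z|\le4\sqrt d .
$$

For a given point, the first inequality leaves boundedly many values of $k$, and the second leaves boundedly many $z\in Z_k$. This proves (b). Part (c) follows from the first inequality, since the Jacobian of $A_z$ is $(k+1)^{-1/2}$. □

The *corners* of $\Pi_z$ are the $2^d$ sets $A_z(I_1\times\dots\times I_d)$, where each $I_i$ is $[3,4]$ or $[-4,-3]$. A closed half-space that meets $\Pi_z$ contains one of its corners. To see this, pull the half-space back by $A_z$ and choose each $I_i$ according to the sign of the $i$-th coordinate of the inner normal.

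### 4.2 Counting the Peelable Sets

**Theorem 4.1.** *Let $d\ge2$, let $n$ be sufficiently large in terms of $d$, and suppose that $\ell^{(d-1)/2}\le s\le n/2$. Then*

*(a) $\mathbb E\sum_{t\le s}N_t(\mathbf x)\le e^{C\Lambda}$;*

*(b) $N_s(\mathbf x)\ge e^{c\Lambda}$ with probability at least $1-3e^{-c\Lambda}$.*

*Consequently, $c\Lambda\le\log Q_s(\mathbf x)\le C\Lambda$ with probability at least $1-4e^{-c\Lambda}$.*

*Proof.* Put

$$
m=\ell^{(d-1)/2},\qquad \mu=s/m\ge1,\qquad \lambda=\mu^{\alpha-1}\le1 .
$$

Then $\lambda s=m\mu^\alpha=\Lambda$, and in particular $\Lambda\le s$. By concavity, $s\ell\ge\min\{\log n,\frac n2\log2\}$, so $\Lambda\to\infty$ uniformly in $s$ as $n\to\infty$.

**(a)** Let $\mu_k=np_k$, and write $\mu_z=\mu_k$ for $z\in Z_k$. Let $k_*$ be the least $k$ with $\mu_k<\mu$. Since $\mu_k\le ne^{-k/2}$ and $\log(n/\mu)=\ell+\log m$, we have $k_*+1\le C\ell$. Together with $\mu_{k+1}\le e^{-1/2}\mu_k$ and Lemma 4.1(a), this gives

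$$
\sum_{k\ge k_*}|Z_k|\,\mu_k^\alpha\le C\Lambda,\qquad \sum_{k<k_*}|Z_k|\,\frac{\mu}{\mu_k}\le Cm . \tag{4.1}
$$

Call a tile *heavy* if $\mu_z\ge1$. There are finitely many heavy tiles. Let $W_0$ be the union of the remaining ones. They satisfy $k\ge k_*$ and $\mu_k\le\mu_k^\alpha$, so $n\gamma(W_0)\le C\Lambda$ by (4.1).

For each heavy tile, apply Theorem 2.1(b) with $\delta=\mu_z^{\alpha-1}$ and map the brackets by $A_z$. We obtain at most $\exp(C\mu_z^\alpha)$ brackets for the compact convex subsets of $\Pi_z$. Each gap has Gaussian measure at most $C\mu_z^\alpha/n$.

A *type* consists of a set $S$ of heavy tiles, together with one corner and one bracket for each tile in $S$. For a given type, let $U$ be the union of the chosen corners, and let $W$ be the union of $W_0$ and the chosen gaps. By Lemma 4.1(b) and (c),

$$
n\gamma(U)\ge c\sum_{z\in S}\mu_z,\qquad n\gamma(W)\le C\Lambda+C\sum_{z\in S}\mu_z^\alpha . \tag{4.2}
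$$

We assign a type to each peelable set $T$ with $|T|\le s$. Let $S$ consist of the heavy tiles that contain an entry $x_i$ with $i\in T$. Such an entry lies in a closed half-space disjoint from $K_T$, so each tile in $S$ has a corner disjoint from $K_T$. Choose such a corner, and choose a bracket for $K_T\cap\Pi_z$.

Write $\#F$ for the number of entries in a set $F$. Every entry in $U$ is indexed by $T$, so $\#U\le s$. Furthermore, the type determines whether $i\in T$ whenever $x_i\notin W$. Indeed, such an entry lies in a heavy tile. If the tile is not in $S$, then $i\notin T$. If it is in $S$, then the bracket decides whether $x_i\in K_T$, which is equivalent to $i\notin T$.

Hence the number of sets assigned a given type is at most

$$
\mathbf 1\{\#U\le s\}\,2^{\#W}\le e^{\lambda s}e^{-\lambda\#U}2^{\#W}.
$$

Since $\lambda\le1$, we have $e^{-\lambda\mathbf 1_U}2^{\mathbf 1_W}\le1-\frac\lambda2\mathbf 1_U+\mathbf 1_W$ pointwise. By the independence of the entries, the expected number of sets of this type is at most

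$$
\exp\Big(\Lambda-\frac\lambda2n\gamma(U)+n\gamma(W)\Big).
$$

Summing over all types and using (4.2), we obtain constants $c',C'$ such that

$$
\mathbb E\sum_{t\le s}N_t(\mathbf x)\le e^{C\Lambda}\prod_{z\text{ heavy}}\Big(1+\exp\big(C'\mu_z^\alpha-c'\lambda\mu_z\big)\Big).
$$

For a heavy tile with $k\ge k_*$, the logarithm of its factor is at most $C\mu_k^\alpha$. For $k<k_*$, put $u=\mu_k/\mu\ge1$. The exponent is then $\mu^\alpha(C'u^\alpha-c'u)$. Since $1+b^a\le(1+b)^a$ for $a\ge1$ and $b\ge0$, the logarithm of the factor is at most

$$
\mu^\alpha\exp(C'u^\alpha-c'u)\le C\mu^\alpha/u .
$$

By (4.1), the logarithm of the whole product is at most $C\Lambda$.

**(b)** Let $\theta=a(s\ell)^{-1/(d+1)}$, where the constant $a=a(d)$ is fixed below. For large $n$ we have $\theta\le1$. There are at least $c\theta^{-(d-1)}=ca^{-(d-1)}\Lambda$ unit vectors with mutual angles larger than $2\theta$. Select $4j$ of them, where $j=\lfloor c''\Lambda\rfloor$ and $c''\le1/2$ is small in terms of $a$ and $d$. For large $n$ we have $1\le j\le s/2$.

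Let $r=s-j$, and let $R$ be the $r$-th largest norm of an entry. The quantity $\psi(R)=\gamma\{w:|w|>R\}$ is the $r$-th smallest of $n$ independent uniform variables. Since $s/2\le r\le s$, Chernoff's bounds show that with probability at least $1-2e^{-cs}$,

$$
\frac s{4n}\le\psi(R)\le\frac{3s}{2n}\le\frac34 .
$$

On this event $R\ge c$, so $\psi(R)$ is within constant factors of $R^{d-2}e^{-R^2/2}$. It follows that

$$
e^{-R^2/2}\ge c\,\frac sn\,R^{2-d},\qquad R^2\ge\max\{c,\ 2\ell-C\}\ge c\ell ,
$$

with constants that do not depend on $a$.

Condition on the $r$ entries of largest norm. The other $n-r\ge n/2$ entries are independent, with the law $\gamma$ conditioned on $\{|w|<R\}$. Each selected unit vector $u$ defines a cap $\{w:|w|<R,\ \langle w,u\rangle>R\cos\theta\}$. The caps are disjoint and have volume at least $cR^d\theta^{d+1}$. Each therefore has conditional probability at least

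$$
c\,\frac snR^2\theta^{d+1}\ge\frac{c\,a^{d+1}}n\ge\frac8n ,
$$

where the last inequality fixes $a$. The probability that some $2j$ caps are all empty is at most $2^{4j}e^{-8j}\le e^{-5j}$.

Outside this event at least $2j$ caps are occupied. Each occupied cap contains a vertex of the hull of the $n-r$ inner entries, namely one that maximizes $\langle\cdot,u\rangle$. Removing the $r$ outer entries in decreasing order of norm, and then any $j$ of these vertices, produces a peelable set of size $s$. Hence $N_s(\mathbf x)\ge\binom{2j}j\ge2^j$, which proves (b).

The final assertion follows from (a), (b), Markov's inequality and the bounds $N_s/6\le Q_s\le N_s$ of Theorem 3.2. □

Part (a) also bounds the expected total size of the families generated by Algorithm 1. For complex entries the theorem locates the limit of polynomial complexity.

**Corollary 4.1.** *Let $d=2$, let $s=s(n)\le n/2$, and let the entries be Gaussian. With probability tending to one, $Q_s(\mathbf x)$ is polynomially bounded in $n$ if $s=O(\log^2n)$, and exceeds any fixed power of $n$ if $s/\log^2n\to\infty$.*

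*Proof.* If $s\le a\log^2n$, apply Theorem 4.1(a) at the sparsity level $\lceil a\log^2n\rceil$, where $\Lambda=O(\log n)$, and use Markov's inequality. If $s/\log^2n\to\infty$, then $s\ell/\log^3n\to\infty$, as is seen by treating $s\le\sqrt n$ and $s>\sqrt n$ separately. Thus $\Lambda/\log n\to\infty$. □

## 5 Approximate Sparse Projection

The hard sets of Theorem 3.2 may distinguish between supports only by very small margins. We now determine the cost of a prescribed accuracy. In this section we add the following assumption.

**[C]** $|x_i|\le1$ for all $i$, and $\mathbf 0\in B$.

An *$\varepsilon$-projection* is a point of $C_s\cap B$ whose value in $(P)$ exceeds the optimum by at most $\varepsilon s$. The optimum is at least $\|\mathbf x\|^2-s$, so the origin is always a 1-projection. Let $\bar Q_d(\varepsilon)$ be the supremum, over all $n$, $s$ and $\mathbf x$, of the number of calls a deterministic algorithm needs to find an $\varepsilon$-projection under [A]–[C].

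### 5.1 Short Lists of Supports

**Lemma 5.1 (matching lemma).** *Let $d\ge2$, $0<\varepsilon<1$ and $t\ge1$. Let $K\subseteq2\mathbb B$ be nonempty, compact and convex, and let $\Sigma=\{q:1-\varepsilon\le\operatorname{dist}(q,K)\le1\}$. The $t$-tuples of points of $\Sigma$ can be divided into at most $\exp(C\varepsilon^{-(d-1)/2})$ classes so that any two tuples $(q_i),(q_i')$ in one class satisfy*

$$
\sum_i|q_i-q'_{\pi(i)}|^4\le C\varepsilon^2t
$$

*for some bijection $\pi$.*

*Proof.* Take nested grids of half-open cubes with sides $r_h=2^h\sqrt\varepsilon$, $h=0,\dots,H$, where $8\le r_H<16$ and one cube of level $H$ contains $3\mathbb B\supseteq\Sigma$. Every point of $\Sigma$ is within $\varepsilon\le r_h$ of the boundary of $K+\mathbb B$. This boundary is the image of the sphere of radius 4 under the nonexpansive map $P_{K+\mathbb B}$. Hence the number $M_h$ of cubes of level $h$ that meet $\Sigma$ is at most $Cr_h^{-(d-1)}$.

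Put $b_h=2^{-5h}t/M_h$. For each such cube record $\lfloor\nu/b_h\rfloor$, where $\nu$ is the number of points of the tuple in the cube. Two tuples belong to the same class if all their records agree. At level $h$ we record $M_h$ nonnegative integers with sum at most $2^{5h}M_h$, which allows at most $(e(2^{5h}+1))^{M_h}$ outcomes. The logarithm of the number of classes is therefore at most

$$
C\sum_h(h+1)M_h\le C\varepsilon^{-(d-1)/2}.
$$

Given two tuples in one class, proceed from level $0$ to level $H$, matching as many unmatched points as possible inside each cube. After level $h$, the number of unmatched points in a cube is the absolute difference of its two counts, which is less than $b_h$. Thus at most $2^{-5h}t$ pairs are matched at level $h+1$, and all points are matched by level $H$. The total cost is at most

$$
d^2\varepsilon^2t\Big(1+\sum_{h\ge0}16^{h+1}2^{-5h}\Big)\le C\varepsilon^2t .\qquad\square
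$$

**Theorem 5.1 (short list theorem).** *Let $0<\varepsilon<1$. Under [A]–[C], there is a list $\mathcal L$ of index sets of size $s$, depending only on $\mathbf x,s,\varepsilon$, such that for every $B$ one of the points $P_{B_T}(\mathbf x)$, $T\in\mathcal L$, is an $\varepsilon$-projection. Its length is at most $C/\varepsilon$ if $d=1$, and at most $\exp(C\varepsilon^{-(d-1)/2})$ if $d\ge2$.*

*Proof.* It is enough to achieve the error $C\varepsilon s$ and then rescale $\varepsilon$. Let $\mathbf y$ be a sparse projection with a peelable super support $T$. Since $\mathbf y=P_{B_T}(\mathbf x)$ and $\mathbf 0\in B_T$, we have $\|\mathbf y\|^2\le\langle\mathbf x_T,\mathbf y\rangle$, and hence

$$
\|\mathbf y\|\le\sqrt s . \tag{5.1}
$$

We will permute $\mathbf y$ onto a member of the list at a small cost.

**The case $d=1$.** Assume that $x_1>\dots>x_n$, and let $T_k$ consist of the first $k$ and the last $s-k$ indices. List $T_s$ and all $T_l$ for which $l$ is a multiple of $\lceil\varepsilon s\rceil$. This gives at most $1/\varepsilon+2$ sets.

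Suppose that $T=T_k$ with $k\ge s/2$. By (3.1), $y_1\ge\dots\ge y_k\ge y_{k+1}=0$. Choose a listed $T_l$ with $0\le k-l<\varepsilon s$. By (5.1),

$$
\sum_{i=l+1}^ky_i\le\frac{k-l}k\sqrt{ks}\le\sqrt2\,\varepsilon s .
$$

Moving the entries of $\mathbf y$ from $T_k\setminus T_l\subseteq\{l+1,\dots,k\}$ to $T_l\setminus T_k$ increases the squared distance by at most four times this sum. If $k<s/2$, choose $l$ with $0\le l-k<\varepsilon s$ and argue in the same way with the last $s-k$ entries.

**The case $d\ge2$.** Take the family of Theorem 2.1(a) with $\delta=\varepsilon$. For each nonempty member $K$, define

$$
G=\{i:x_i\notin K\},\qquad \Gamma=\{(z,u):z\in K,\ |u|=1,\ \langle z,u\rangle\ge h_K(u)-\varepsilon\}.
$$

If $(z,u)\in\Gamma$, then $q=z+u$ belongs to the set $\Sigma$ of Lemma 5.1, because $1\ge\operatorname{dist}(q,K)\ge\langle q,u\rangle-h_K(u)\ge1-\varepsilon$. For another pair $(z',u')\in\Gamma$, with $q'=z'+u'$, we have

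$$
\langle z-z',u\rangle=\langle z-z',u'\rangle+\langle z-z',u-u'\rangle\le\varepsilon+\tfrac14|q-q'|^2 . \tag{5.2}
$$

Let $t=s-|G|$. If $t<0$, discard $K$. If $t=0$, put $G$ on the list. Otherwise, define a *configuration* to be a set $J$ of $t$ indices outside $G$, together with unit vectors $u_j$ such that $(x_j,u_j)\in\Gamma$ for $j\in J$. Classify the configurations by applying Lemma 5.1 to the tuples $(x_j+u_j)_{j\in J}$. From each class that occurs, choose one configuration and put $G\cup J$ on the list. The resulting list has the stated length and does not depend on $B$.

Now choose $K$ with $K_T\subseteq K\subseteq K_T+\varepsilon\mathbb B$. Then $G\subseteq T$, and we are done if $G=T$. For each $i\in T$ there is a unit vector $u_i$ with

$$
y_i=|y_i|u_i,\qquad \langle x_i,u_i\rangle\ge h_{K_T}(u_i).
$$

If $y_i\neq0$ this follows from (3.1), and otherwise it follows by separating $x_i$ from $K_T$. Hence $T\setminus G$, with these vectors, is a configuration.

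Let $(J,(u'_j))$ be the chosen configuration in its class. Let $\pi:T\setminus G\to J$ be the matching given by Lemma 5.1 for the points $q_i=x_i+u_i$ and $q'_j=x_j+u_j'$. Move $y_i$ to position $\pi(i)$ for $i\in T\setminus G$, keep the entries on $G$, and put zeros elsewhere. The resulting vector $\mathbf y'$ is a permutation of $\mathbf y$, so it belongs to $B_{G\cup J}$. By (5.2), the Cauchy–Schwarz inequality and (5.1),

$$
\begin{aligned}
\|\mathbf x-\mathbf y'\|^2-\|\mathbf x-\mathbf y\|^2&=2\sum_{i\in T\setminus G}|y_i|\,\langle x_i-x_{\pi(i)},u_i\rangle\\
&\le2\sqrt s\,\Big(\varepsilon\sqrt s+\tfrac14\big(C\varepsilon^2s\big)^{1/2}\Big)\le C\varepsilon s .\qquad\square
\end{aligned}
$$

Theorem 5.1 bounds the number of convex subproblems. For $d\ge2$ we make no claim about the time needed to construct the list.

### 5.2 Optimality of the Lists

**Theorem 5.2.** *For all $\varepsilon>0$ that are sufficiently small in terms of $d$,*

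$$
\frac c\varepsilon\le\bar Q_1(\varepsilon)\le\frac C\varepsilon,\qquad c\,\varepsilon^{-(d-1)/2}\le\log\bar Q_d(\varepsilon)\le C\varepsilon^{-(d-1)/2}\quad(d\ge2).
$$

*The lower bounds also hold for randomized algorithms with success probability $2/3$.*

*Proof.* The upper bounds follow from Theorem 5.1. For the lower bounds, let $\mathbf z\in\mathbb V$ have unit entries, not necessarily distinct. Let $\mathcal F$ be a family of at least two index sets of size $s$, and suppose that the orbits of the vectors $\frac12\mathbf z_T$, $T\in\mathcal F$, are at mutual squared distance at least $\Delta$, where

$$
\Delta>4\varepsilon s . \tag{5.3}
$$

Form the sets (2.1) from these orbits, with the origin added. By the parallelogram law, every $\mathbf y\in D_0$ satisfies

$$
\|\mathbf y\|\le\tfrac12\sqrt{s-\Delta}\le\frac{\sqrt s}2-\frac{\Delta}{4\sqrt s}.
$$

For $\mathbf y\in D_0\cap C_s$ and $T\in\mathcal F$ it follows that

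$$
\|\mathbf z-\mathbf y\|^2\ge n-s+(\sqrt s-\|\mathbf y\|)^2\ge n-s+\frac s4+\frac\Delta4>\big\|\mathbf z-\tfrac12\mathbf z_T\big\|^2+\varepsilon s .
$$

By compactness, the strict inequality between the two ends persists when $\mathbf z$ is replaced by a sufficiently close input $\mathbf x$ with distinct entries in $\mathbb B$. For this input, no $\varepsilon$-projection for $B=D_T$ lies in $D_0$. Lemma 2.1 therefore applies with $N=|\mathcal F|$. It remains to construct large families that satisfy (5.3).

**The case $d=1$.** Take $s=\lfloor1/(17\varepsilon)\rfloor$ and $n=2s$, and let $\mathbf z$ have $s$ entries equal to $1$ and $s$ entries equal to $-1$. For each $k=0,\dots,s$, choose a set indexing $k$ positive and $s-k$ negative entries. The orbits are distinct and all their entries lie in $\{0,\pm\frac12\}$, so we may take $\Delta=1/4$. Then (5.3) holds and $|\mathcal F|=s+1\ge1/(17\varepsilon)$.

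**The case $d\ge2$.** Let $\delta=9\sqrt\varepsilon\le1$. Choose $n=2s$ unit vectors $z_i$ with mutual distances at least $\delta$, where $s\ge c\delta^{-(d-1)}$, and divide their indices into $s$ pairs. By the Gilbert–Varshamov bound, there are at least $e^{s/8}$ binary words of length $s$ with mutual Hamming distances at least $s/4$. Each word selects one index from each pair, and the selected sets form $\mathcal F$.

Let $T\ne T'$ belong to $\mathcal F$, and compare a point of the orbit of $\frac12\mathbf z_T$ with a point of the orbit of $\frac12\mathbf z_{T'}$. Each entry $z_i/2$ with $i\in T\setminus T'$ faces either $0$ or some $z_j/2$ with $j\ne i$, and so contributes at least $\delta^2/4$ to the squared distance. There are at least $s/4$ such entries. Hence we may take

$$
\Delta=\frac{s\delta^2}{16}=\frac{81}{16}\,\varepsilon s ,
$$

which satisfies (5.3). □

## References

[1] M. Balko, M. Scheucher and P. Valtr. Holes and islands in random point sets. arXiv:2003.00909, 2020.

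[2] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

[3] A. Beck and N. Hallak. On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms. *Math. Oper. Res.*, 41(1):196–223, 2016.

[4] A. Beck and N. Hallak. Optimization problems involving group sparsity terms. *Math. Program.*, 178:39–67, 2019.

[5] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 17:393–398, 1976.

[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

[7] A. Eberhard and V. Roshchina. Orbital geometry in optimisation. arXiv:1410.7940, 2014.

[8] P. H. Edelman and R. E. Jamison. The theory of convex geometries. *Geom. Dedicata*, 19:247–270, 1985.

[9] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.*, 154:407–425, 2015.

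[10] B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. *J. Topol. Anal.*, 4:203–235, 2012.

[11] A. Kyrillidis, S. Becker, V. Cevher and C. Koch. Sparse projections onto the simplex. In *Proceedings of ICML*, 2013. arXiv:1206.1529.

[12] M. Neykov. Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554, 2026.

[13] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.
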